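# A short proof of the wavelet thresholding rates in nonlinear AR(1)-models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoffmann (1999a) obtained $L_{p'}$ rates, $1\le p'<\infty$, for estimating the mean and variance functions of a nonlinear autoregression over Besov balls $B_{spq}$. We give an elementary proof of his upper bound for his estimator, with misprints corrected. The assumptions are those used in his proof: $s>1+1/p$ for both functions, sub-Gaussian innovations, and an invariant density that is bounded below and can be estimated at a polynomial rate with the bandwidth of the estimator. The argument rests on one exponential inequality and one pointwise bound. It also gives his adaptation theorem, provided that, for the variance, the preliminary estimator of the mean is truncated or the finest few levels are dropped. For Gaussian innovations, and class constants that are not too restrictive, all the lower bounds follow from one application of Fano's inequality.

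*Keywords:* Minimax estimation; Adaptive estimation; Nonlinear autoregression; Volatility; Wavelet thresholding

## 1. Introduction

### 1.1. Motivation

Hoffmann (1999a), hereafter H99, showed that wavelet thresholding recovers the mean and the volatility of a nonlinear autoregression at the rates known for independent data, under every $L_{p'}$ loss with $p'<\infty$. His estimator moves part of the sample onto a regular grid, a device he also used for diffusions (Hoffmann, 1999b).

His proof has several layers. Empirical coefficients are controlled along a sequence of stopping times by the martingale inequalities of Rosenthal and Bernstein. For the variance, a uniform rate for the Nadaraya–Watson estimator of the chain, with moments of all orders, is invoked without proof. The passage from coefficients to risk is then referred to the proofs of Theorems 3 and 4 of Donoho, Johnstone, Kerkyacharian and Picard (DJKP, 1996). The lower bounds take four separate likelihood expansions.

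We know of no other proof of these statements. Baraud et al. (2001) and Comte and Rozenholc (2002) treat autoregressions by model selection, under quadratic loss. Delattre and Gaïffas (2011) treat pointwise estimation with martingale errors. The recent Besov bounds of Liautaud et al. (2026) concern independent data and quadratic loss. Our aim is a short proof that also covers the steps H99 leaves to the literature.

### 1.2. Outline

The data are $X_0=x_0,X_1,\dots,X_n$, where
$$X_{t+1}=m(X_t)+\sigma(X_t)\varepsilon_{t+1}\tag{1.1}$$
and the $\varepsilon_t$ are i.i.d., centred, with unit variance. We estimate $f=m$ or $f=\sigma^2$ on $D=[0,1]$. Three observations shorten the upper bound.

First, the grid point assigned to $X_t$ is known at time $t$. Every stochastic term is therefore a weighted sum of innovations in the original time order, and one exponential inequality handles them all. Neither stopping times nor Rosenthal's inequality are needed.

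Second, the preliminary estimator of $m$ is only evaluated where the chain currently is. At the $l$th visit to a small cell, its window contains at least $l$ points, whatever the dynamics. Its stochastic error is then $O(\sqrt{\log n/l})$, which is enough. This replaces the uniform convergence theorem and uses no ergodicity. Bounds in terms of occupation counts are in the spirit of Delattre and Gaïffas (2011).

Third, on a single event of high probability, the error of the thresholded part is dominated pointwise by a deterministic function. This is the optimal recovery viewpoint of Donoho (1995) and DJKP (1995). The norm of that function is bounded by geometric series. In the critical case we sum the series before integrating, as in Hedberg (1972), so no Littlewood–Paley theory is needed.

The lower bound combines the classical reductions of Assouad and Fano (see Yu, 1997).

### 1.3. Contents

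Section 2 lists the assumptions and Section 3 defines the estimator. The theorems are stated in Section 4 and proved in Section 5. Departures from the printed text of H99 are recorded in the remarks.

## 2. Assumptions

The letters $c,C$ denote positive constants depending only on the fixed parameters of the problem. They never depend on $n$, on wavelet indices or on the particular pair $(m,\sigma^2)$. We write $\ell=\log n$.

We use a $C^1$ wavelet basis of the interval (Cohen et al., 1993). At each level $j\ge J$ there are $2^j$ scaling functions $\varphi_{jk}$ and $2^j$ wavelets $\psi_{jk}$, which we call the *atoms* of level $j$. For any $j_0\ge J$, the $\varphi_{j_0k}$ and the $\psi_{jk}$ with $j\ge j_0$ form an orthonormal basis of $L_2(D)$.

An atom $\chi$ of level $j$ is supported in an interval of length at most $C2^{-j}$, and satisfies $|\chi|\le C2^{j/2}$ and $|\chi'|\le C2^{3j/2}$. Each point lies in at most $C$ supports of a given level. Hence, for $1\le r\le\infty$,
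$$\Big\|\sum_k|y_k\psi_{jk}|\Big\|_r\le C2^{j(1/2-1/r)}\|y\|_{r},\tag{2.1}$$
and likewise for the $\varphi_{jk}$.

With $\alpha_{jk}=\int f\varphi_{jk}$ and $\beta_{jk}=\int f\psi_{jk}$, put
$$b_j=2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_p,\qquad \|f\|_{spq}=\|\alpha_{J\cdot}\|_p+\|(b_j)_{j\ge J}\|_q .$$
For a sufficiently regular basis this is equivalent to the usual Besov norm. Let $B_{spq}(M)$ be the set of functions continuous on $D$ with $\|f\|_{spq}\le M$, where $1\le p<\infty$ and $1\le q\le\infty$. If $s>1+1/p$ and $0<\kappa\le1$, summing the wavelet series gives, on $D$,
$$|f|\le CM,\qquad |f(x)-f(y)|\le CM|x-y|^\kappa\sum_{j\ge0}2^{-j(s-1/p-\kappa)}.\tag{2.2}$$
For fixed $\kappa<1$, these bounds are uniform in $(s,p,q)$.

Fix a Lipschitz kernel $K\ge0$ supported in $[-\frac12,\frac12]$, with $\int K=1$, $K(0)>0$ and $\|K\|_\infty<2$. Fix $s_0>1$ and a bandwidth
$$h=h_n\asymp n^{-s_0/(1+2s_0)},\qquad 1/h\in\mathbb N .$$

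**A1.** $m\in B_{s_1p_1q_1}(M_1)$ and $\sigma^2\in B_{s_2p_2q_2}(M_2)$.

**A2.** The chain has a unique invariant law, with a density $\mu\ge\nu$ on $D$, where $\nu>0$ is known. For some $\Gamma>0$ and all $\gamma\ge1$,
$$\sup_{x\in D}E|\mu_n(x)-\mu(x)|^\gamma\le M_3(\gamma)n^{-\Gamma\gamma},\qquad \mu_n(x)=\frac1{(n+1)h}\sum_{t=0}^nK\Big(\frac{X_t-x}h\Big).$$

**A3.** $E|\varepsilon_1|^\gamma\le M_4^\gamma\gamma^{\gamma/2}$ for all $\gamma\ge1$.

Let $\Sigma_0$ be the class of pairs $(m,\sigma^2)$ satisfying A1 and A2 with given constants.

**Remark.** H99 leaves the kernel and bandwidth of A2 open when stating it, and fixes them in its Section 5.3. We have made the same choices, adding $K(0)>0$ so that the Nadaraya–Watson ratio below is always defined.

The next lemma is needed only for the lower bound. Its proof is the usual Poisson equation argument (see Glynn and Ormoneit, 2002).

**Lemma 1.** *Let the innovations be Gaussian and let $v>0$. There are $\nu^*$, $\Gamma^*$ and $M_3^*(\cdot)$ such that A2 holds with these constants whenever $|m|\le1$ and $v/2\le\sigma^2\le2v$ on $\mathbb R$.*

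**Proof.** The transition densities $\pi(x,\cdot)$ are uniformly Lipschitz, and at least some $\nu^*>0$ on $D$. By Doeblin's argument, $\pi$ contracts the oscillation of bounded functions by the factor $1-\nu^*$ and has a unique invariant law. The density $\mu=\mu\pi$ is Lipschitz and at least $\nu^*$ on $D$.

Let $F=h^{-1}K((\cdot-x)/h)$ and $U=\sum_{t\ge0}(\pi^tF-\mu F)$. Then $|U|\le C/h$ and $U-\pi U=F-\mu F$, so
$$(n+1)(\mu_n(x)-\mu F)=U(X_0)-\pi U(X_n)+\sum_{t=1}^n\{U(X_t)-\pi U(X_{t-1})\}.$$
A sum of $n$ martingale differences bounded by $b$ exceeds $yb\sqrt n$ in modulus with probability at most $2e^{-y^2/2}$ (Azuma, 1967). Thus $\mu_n(x)-\mu F$ has $L_\gamma$ norm at most $C_\gamma/(h\sqrt n)$. Since $|\mu F-\mu(x)|\le Ch$, we may take $\Gamma^*=1/(2+4s_0)$. □

## 3. The estimating procedure

### 3.1. General setting

Let $\mathcal F_t$ be generated by $\varepsilon_1,\dots,\varepsilon_t$. For $f=m$ the responses are $Y_t=X_{t+1}$. For $f=\sigma^2$ they are $Y_t=(X_{t+1}-\hat m_t)^2$. Here, for $X_t\in D$, the *pilot* $\hat m_t$ is the Nadaraya–Watson estimate of $m(X_t)$ from the past:
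$$\hat m_t=\frac{\sum_{i<t}w_{ti}(X_t)X_{i+1}}{\sum_{i\le t}w_{ti}(X_t)},\qquad w_{ti}(x)=K\Big(\frac{X_i-x}{\rho_t}\Big)1_D(X_i),\qquad \rho_t\asymp(t+1)^{-1/3}.$$
The *truncated pilot* is the projection of $\hat m_t$ onto $[-B,B]$, where $B$ is a fixed bound for $\sup_D|m|$ over the class. For either pilot, the error $e_t=m(X_t)-\hat m_t$ is $\mathcal F_t$-measurable, and
$$Y_t=\sigma^2(X_t)+\sigma^2(X_t)(\varepsilon_{t+1}^2-1)+\{e_t^2+2e_t\sigma(X_t)\varepsilon_{t+1}\}.\tag{3.1}$$

### 3.2. Algorithm

Partition $D$ into $1/h$ intervals of length $h$, called *cells*. Put $L=\lfloor nh\nu/2\rfloor$ and $N=L/h\asymp n$. If $X_t\in D$, its *rank* $l_t$ is the number of $i\le t$ for which $X_i$ lies in the cell of $X_t$. We keep the first $L$ visits to each cell and spread them evenly over it:
$$\mathcal T=\{0\le t<n:\ X_t\in D,\ l_t\le L\},\qquad u_t=(\text{left end of the cell of }X_t)+l_t/N .$$
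The map $t\mapsto u_t$ sends $\mathcal T$ injectively into $\{1/N,2/N,\dots,1\}$. Both $u_t$ and the event $\{t\in\mathcal T\}$ are determined at time $t$.

**Definition 1.** For an atom $\chi$, let $\hat c(\chi)=N^{-1}\sum_{t\in\mathcal T}Y_t\chi(u_t)$. With $\hat\alpha_{jk}=\hat c(\varphi_{jk})$, $\hat\beta_{jk}=\hat c(\psi_{jk})$ and $\lambda_j=K_0\sqrt{j/n}$, the estimator is
$$\hat f_n=\sum_k\hat\alpha_{j_0k}\varphi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{jk}1_{\{|\hat\beta_{jk}|\ge\lambda_j\}}\psi_{jk}.$$

**Remark.** This is the estimator of H99, indexed by $t$ instead of by stopping times, and rounded so that the cells and the grid fit together. The formula printed there for the pilot omits the responses $X_{i+1}$. We have restored them, and we use only design points in $D$, since A1 says nothing about the others.

## 4. Results

Fix $1\le p'<\infty$. For $f=m$ or $\sigma^2$, let $(s,p,q,M)$ be the parameters of $f$ in A1, and set
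$$R(\tilde f)=\sup_{\Sigma_0}\big(E\|\tilde f-f\|_{L_{p'}(D)}^{p'}\big)^{1/p'},$$
$$\alpha=\frac s{1+2s}\wedge\frac{s-1/p+1/p'}{1+2s-2/p},\qquad \delta=sp-\frac{p'-p}2 .$$
The first expression gives $\alpha$ when $\delta\ge0$, and the second when $\delta\le0$. All statements are for sufficiently large $n$.

### 4.1. Lower bounds

**Theorem 1.** *Let the innovations be Gaussian and let $s>1$. Choose a constant $v>0$ with $\|v\|_{s_2p_2q_2}\le M_2/2$. Suppose that $\nu\le\nu^*$, $\Gamma\le\Gamma^*$ and $M_3\ge M_3^*$, in the notation of Lemma 1. Then every estimator satisfies*
$$R(\tilde f)\ge cn^{-\alpha}\quad\text{if }\delta>0,\qquad R(\tilde f)\ge c(\ell/n)^\alpha\quad\text{if }\delta\le0 .$$

**Remark.** Some condition on the constants, left implicit in H99, is necessary. For instance, $\Sigma_0$ is empty if $\nu>1$.

### 4.2. Upper bounds

Let $\omega=(1-p/q)_+/p'$ if $\delta=0$, and $\omega=0$ otherwise. Define
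$$\tau_n=\ell^{(1-\delta/(sp))_+\alpha}\,n^{-\alpha}\quad\text{if }\delta>0,\qquad \tau_n=\ell^{\omega}(\ell/n)^\alpha\quad\text{if }\delta\le0 .$$

**Theorem 2.** *Assume A1–A3, with $s_i>1+1/p_i$ for $i=1,2$ and with $s_0\ge s$. Take*
$$2^{j_0}\asymp\Big(n\,\ell^{\frac{(p'-p)_+}{p}1_{\{\delta\ge0\}}}\Big)^{1-2\alpha},\qquad 2^{j_1}\asymp(n/\ell)^{\alpha/(s-1/p)} .$$
*If $K_0$ is a large enough constant, then $R(\hat f_n)\le C\tau_n$, both for $f=m$ and for $f=\sigma^2$. The pilot need not be truncated.*

**Theorem 3.** *Fix $r_0\ge1$. Assume A1–A3, with $s_i>1+1/p_i$ for $i=1,2$ and with $s\le r_0<s_0$. Take $2^{j_0}\asymp n^{1/(1+2r_0)}$ and $2^{j_1}\asymp n/\ell$. For $f=\sigma^2$, either truncate the pilot or take $2^{j_1}\asymp n/\ell^4$ instead. There are $K_0$ and $K_3$, independent of the smoothness indices, such that*
$$R(\hat f_n)\le K_3\,\ell\,(\ell/n)^\alpha .$$
*The same estimator satisfies $R(\hat f_n)\le C\ell^\omega(\ell/n)^\alpha$, with $C$ depending on the indices.*

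**Remarks.**

1. For $p\le p'$ and $\delta\ne0$, $\tau_n$ is the rate of H99, where $\delta$ is called $\varepsilon$. For $p>p'$ the positive part is needed, since the printed rate would contradict Theorem 1.
2. For $\delta=0$, H99 has $(1/2-p/(qp'))_+$ in place of $\omega$. Since $p'>2$ in this case, our bound is at least as good. We claim no novelty for this refinement, which belongs to the Gaussian theory (compare DJKP, 1997, and Lepski, 2015).
3. We have corrected the typography of the levels in Theorem 2. We have also placed the logarithm in $j_0$ in the zone $\delta\ge0$, where it balances the two terms of (5.4) below.
4. The proviso on the pilot in Theorem 3 is not stated in H99, although the proof of its Lemma 6 treats $e_t$ as bounded by a constant. We use truncation only at levels with $2^j>n/\ell^4$, and make no claim about the untruncated pilot there. Our condition $s_0>r_0$ is weaker than the condition $s_0>2r_0+\frac12$ of H99.

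## 5. Proofs

### 5.1. Proof of Theorem 1

We use Fano's inequality in the following form (Yu, 1997). If $d$ laws have pairwise Kullback divergences at most $\mathcal K$, then any rule for identifying the true law has average error probability at least $1-(\mathcal K+\log2)/\log d$.

Start from the constant pair $(m,\sigma^2)=(0,v)$ and perturb only the component $f$, whose initial value we call $f_0$. Within the range of Lemma 1, the divergence between two transition laws from $x$ is at most $C|f(x)-f'(x)|^2$, and $X_t$ has a uniformly bounded density for $t\ge1$. The chain rule gives
$$\mathrm{KL}(P_f,P_{f'})\le C\big(n\|f-f'\|_2^2+\|f-f'\|_\infty^2\big).\tag{5.1}$$

Take $I$ groups of $d$ interior wavelets of level $j$, all with disjoint supports, where
$$\begin{array}{llll}
d=4,& I\asymp2^j,& 2^j\asymp n^{1/(1+2s)}&\text{if }\delta>0,\\
I=1,& d\asymp2^j,& 2^j\asymp(n/\ell)^{1/(1+2s-2/p)}&\text{if }\delta\le0 .
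\end{array}$$
Draw one index $k_i$ uniformly from each group, independently, and put
$$f=f_0+\eta\sum_{i=1}^I\psi_{jk_i},\qquad \eta=c_1\sqrt{(\log d)/n}.$$
The perturbation has Besov norm $\eta2^{j(s+1/2-1/p)}I^{1/p}\le Cc_1$, and sup norm at most $C\eta2^{j/2}\to0$. For small $c_1$, Lemma 1 shows that all these models lie in $\Sigma_0$.

By (5.1), two models differing in one group have divergence at most $Cc_1^2\log d$. This is at most $\frac14\log d$ for small $c_1$. Conditionally on the other indices, Fano's inequality then shows that any estimate of $k_i$ is wrong with probability at least $\frac14$.

Given $\tilde f$, estimate $k_i$ by the index $k$ in group $i$ for which $f_0+\eta\psi_{jk}$ is nearest to $\tilde f$ in $L_{p'}$ on the union of that group's supports. When this estimate is wrong, the triangle inequality shows that $\tilde f-f$ has norm at least $c\eta2^{j(1/2-1/p')}$ on that set. Summing $p'$th powers over the groups gives
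$$R(\tilde f)\ge cI^{1/p'}\eta\,2^{j(1/2-1/p')},$$
which is the asserted bound in each case. □

### 5.2. Proof of Theorems 2 and 3

Put $\lambda=\sqrt{\ell/n}$. In Theorem 2 take $\kappa=1$. In Theorem 3 fix $\kappa\in[\frac34,1)$ with $\kappa s_0/(1+2s_0)\ge r_0/(1+2r_0)$. By (2.2), $m$ and $\sigma^2$ are bounded and $\kappa$-Hölder on $D$. Both tunings satisfy
$$c\ell\le j_0\le j_1,\qquad 2^{j_1}\le Cn/\ell,\qquad h^\kappa\le C\sqrt{2^{j_0}/n},\qquad 2^{-j_1(s+1/2-1/p)}\le C\lambda .\tag{5.2}$$
For Theorem 3 this is immediate. For Theorem 2 it follows from
$$\frac{s-1/p}{1+2(s-1/p)}<\alpha\le\frac{s_0}{1+2s_0}\quad\text{and}\quad s-1/p>1,$$
which also give $2^{j_1}\le C\sqrt n$.

We need one probabilistic lemma and one deterministic lemma. Call an event *likely* if its complement has probability at most $Cn^{-4p'}$.

**Lemma 2.** *In the setting of Theorem 2 or 3, there is a likely event $\Omega$ on which $|\hat\beta_{jk}-\beta_{jk}|\le C\lambda$ for all $j_0\le j\le j_1$ and all $k$. Moreover,*
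$$E\big(|\hat\alpha_{j_0k}-\alpha_{j_0k}|^{p'}1_\Omega\big)\le Cn^{-p'/2}.$$
*In the setting of Theorem 3, the constants do not depend on the smoothness indices.*

**Lemma 3.** *Let $p\le p'$, $s-1/p+1/p'>1$ and $\|(b_j)\|_q\le M$. Put*
$$H=\sum_{j\ge j_0}\sum_k(|\beta_{jk}|\wedge\lambda)\,|\psi_{jk}| .$$
*Then*

(a) $\|H\|_{p'}\le C\ell\lambda^{2\alpha}$, *with $C$ independent of $(s,p,q)$;*

(b) $\|H\|_{p'}\le C\ell^\omega\lambda^{2\alpha}$;

(c) $\|H\|_{p'}\le C\lambda^{1-p/p'}2^{-j_0\delta/p'}$ *if $\delta>0$.*

**Proof of Theorems 2 and 3.** Since $j\asymp\ell$ for $j_0\le j\le j_1$, a large $K_0$ ensures that $|\hat\beta_{jk}-\beta_{jk}|\le\lambda_j/2$ on $\Omega$. On this event there are three possibilities for a coefficient:

- If it is retained, its error is at most $\lambda_j/2\le|\beta_{jk}|$.
- If it is thresholded to zero, its error is $|\beta_{jk}|\le3\lambda_j/2$.
- If $j>j_1$, its error is $|\beta_{jk}|\le C\lambda$, by (5.2).

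Therefore, pointwise on $D$,
$$|\hat f_n-f|\le\sum_k|\hat\alpha_{j_0k}-\alpha_{j_0k}|\,|\varphi_{j_0k}|+CH\qquad\text{on }\Omega.\tag{5.3}$$

Off $\Omega$ a crude bound is enough. For $t\in\mathcal T$ we have $|Y_t|\le CV$, where $V=1+\max_{i\le n}\varepsilon_i^2$. As the $u_t$ are distinct grid points, $|\hat c(\chi)|\le C2^{-j/2}V$ at every level $j\le j_1$. Hence $\|\hat f_n-f\|_\infty\le C\ell V$, and by A3 this variable has $L_{2p'}$ norm at most $Cn$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $CnP(\Omega^c)^{1/(2p')}\le C/n$ to the risk.

Combining this with (5.3), (2.1) and Lemma 2 gives
$$\big(E\|\hat f_n-f\|_{p'}^{p'}\big)^{1/p'}\le C\Big(\sqrt{2^{j_0}/n}+\|H\|_{p'}\Big).\tag{5.4}$$

In bounding $H$ we may assume $p\le p'$. Indeed, if $p>p'$, replacing $p$ by $p'$ does not increase $b_j$, by Hölder's inequality. It also leaves $\alpha$, $j_0$, $\tau_n$ and the sign of $\delta$ unchanged.

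In Theorem 3, and in Theorem 2 with $\delta\le0$, the first term of (5.4) is at most $C\lambda^{2\alpha}$. Parts (a) and (b) of Lemma 3 then give the results. In Theorem 2 with $\delta>0$, use part (c) and substitute $2^{j_0}\asymp(n\ell^{(p'-p)/p})^{1/(1+2s)}$:
$$\sqrt{2^{j_0}/n}\ \asymp\ \lambda^{1-p/p'}2^{-j_0\delta/p'}\ \asymp\ n^{-\alpha}\ell^{\frac{p'-p}{2p(1+2s)}}=\tau_n .\qquad\square$$

### 5.3. Proof of Lemma 2

We use the following standard exponential bound.

**Lemma 4.** *Let $a_t$ be $\mathcal F_t$-measurable. Suppose either that $\zeta_t=\varepsilon_t$, or that $\zeta_t=\varepsilon_t^2-1$ and $|a_t|\le1$. Under A3, for every $z>0$,*
$$\Big|\sum_{t<n}a_t\zeta_{t+1}\Big|\le C\Big(\sum_{t<n}a_t^2+z\Big)\quad\text{with probability at least }1-2e^{-z}.$$

**Proof.** By A3 there are $c_0,C_0$, depending only on $M_4$, such that $Ee^{y\zeta_1}\le e^{C_0y^2}$. This holds for all real $y$ in the first case and for $|y|\le c_0$ in the second (Vershynin, 2018, Propositions 2.5.2 and 2.7.1). By successive conditioning, $\exp\sum_t(\pm c_0a_t\zeta_{t+1}-C_0c_0^2a_t^2)$ has mean at most $1$. Apply Markov's inequality. □

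With $z=(4p'+4)\ell$, any $Cn^4$ instances of Lemma 4 hold together on a likely event. We first apply this to the pilot.

**Lemma 5.** *In the setting of Theorem 2 or 3, it is likely that*
$$e_t^2\le C\big(\ell/l_t+(t+1)^{-1/2}\big)\qquad\text{for all }t\in\mathcal T .$$

**Proof.** Truncation can only reduce $|e_t|$, so consider the untruncated pilot. Put
$$W_t(x)=\sum_{i\le t}w_{ti}(x),\qquad S_t(x)=\sum_{i<t}w_{ti}(x)\sigma(X_i)\varepsilon_{i+1}.$$
Apply Lemma 4 with weights $\theta w_{ti}(x)\sigma(X_i)1_{\{i<t\}}$, whose squares are at most $C\theta^2w_{ti}(x)$. It is likely that
$$|S_t(x)|\le C\big(\theta W_t(x)+\ell/\theta\big)\tag{5.5}$$
for all $t<n$, all $\theta\in\{\sqrt{\ell/l}:1\le l\le n\}$ and all $x\in D\cap n^{-2}\mathbb Z$.

By A3 it is also likely that $\max_{i\le n}|\varepsilon_i|\le\sqrt n$. Then $S_t$ and $W_t$ are $Cn^2$-Lipschitz, so moving $x$ to the nearest point of $n^{-2}\mathbb Z$ costs at most $C(1+\theta)\le C\ell/\theta$. Thus (5.5) holds for every $x\in D$.

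Since $s_0>1$, we have $\max_{t<n}h/\rho_t\to0$. Each of the $l_t$ visits made so far to the cell of $X_t$ therefore has weight at least $K(0)/2$, and
$$W_t(X_t)\ge cl_t .$$
By the definition of the pilot,
$$-W_t(X_t)\,e_t=S_t(X_t)+\sum_{i<t}w_{ti}(X_t)\{m(X_i)-m(X_t)\}-K(0)m(X_t).$$
Divide by $W_t(X_t)$ and use (5.5) with $\theta=\sqrt{\ell/l_t}$. This gives $|e_t|\le C(\sqrt{\ell/l_t}+\rho_t^\kappa)$, and the lemma follows because $\kappa\ge\frac34$. □

Now fix an atom $\chi$ of level $j\in[j_0,j_1]$. There are at most $Cn$ such atoms. Put
$$n_j=n2^{-j}\ge c\ell,\qquad a_t=2^{-j/2}\chi(u_t)\ \text{ for }t\in\mathcal T,\qquad a_t=0\ \text{ otherwise}.$$
The $a_t$ are adapted and bounded, and at most $Cn_j$ of them are nonzero. By (1.1) and (3.1),
$$\hat c(\chi)-\int f\chi=Q_1+\frac{2^{j/2}}N(Q_2+Q_3),\qquad \frac{2^{j/2}}N\asymp\frac1{\sqrt{n\,n_j}},\tag{5.6}$$
where $Q_1=N^{-1}\sum_{t\in\mathcal T}f(X_t)\chi(u_t)-\int f\chi$. The other terms, with sums over $\mathcal T$, are
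$$\begin{array}{lll}
Q_2=\sum a_t\sigma(X_t)\varepsilon_{t+1},& Q_3=0&\text{if }f=m,\\[2pt]
Q_2=\sum a_t\sigma^2(X_t)(\varepsilon_{t+1}^2-1),\quad& Q_3=\sum a_t\{e_t^2+2e_t\sigma(X_t)\varepsilon_{t+1}\}\quad&\text{if }f=\sigma^2 .
\end{array}$$

*The term $Q_1$.* Fix $\vartheta\in(\|K\|_\infty/2,1)$. A cell with midpoint $x$ contains at least $nh\mu_n(x)/\|K\|_\infty$ of the points $X_0,\dots,X_n$. If $\mu_n(x)\ge\vartheta\nu$, this number is at least $L+1$ for large $n$. By A2 and Markov's inequality, the condition fails at some midpoint with probability at most
$$h^{-1}M_3(\gamma)\{(1-\vartheta)\nu n^\Gamma\}^{-\gamma}.$$
Taking $\gamma$ large, it is likely that every cell receives $L$ visits before time $n$. This is the only use of A2 in the upper bounds.

On this event the intervals $(u_t-1/N,u_t]$, $t\in\mathcal T$, partition $(0,1]$, and every point of such an interval is within $h$ of the corresponding $X_t$. Hence
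$$Q_1=\sum_{t\in\mathcal T}\int_{u_t-1/N}^{u_t}\Big[f(X_t)\{\chi(u_t)-\chi(x)\}+\{f(X_t)-f(x)\}\chi(x)\Big]dx ,$$
and (5.2) gives
$$|Q_1|\le C\big(\|\chi'\|_1/N+h^\kappa\|\chi\|_1\big)\le C\big(2^{j/2}/n+h^\kappa2^{-j/2}\big)\le Cn^{-1/2}.\tag{5.7}$$

*The term $Q_2$.* For $0<\theta\le1$, apply Lemma 4 to $\theta Q_2/C$, with $C$ large enough to make the weights at most $1$ in modulus. With probability at least $1-2e^{-z}$,
$$|Q_2|\le C(\theta n_j+z/\theta).$$
Taking $\theta=n_j^{-1/2}$ and integrating the tail gives the first bound below. Taking $\theta=1\wedge\sqrt{\ell/n_j}$ and $z=(4p'+4)\ell$ gives the second, for all atoms at once:
$$E|Q_2|^{p'}\le Cn_j^{p'/2},\qquad |Q_2|\le C\sqrt{n_j\ell}\quad\text{on a likely event}.\tag{5.8}$$

*The term $Q_3$.* Apply Lemma 4 with weights $a_te_t\sigma(X_t)$. It is likely that, for all atoms,
$$|Q_3|\le C\Big(\ell+\sum_{t:\,a_t\ne0}e_t^2\Big).$$
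We insert Lemma 5. The sum runs over at most $Cn_j$ distinct times, so the terms $(t+1)^{-1/2}$ add up to at most $C\sqrt{n_j}$.

The points $X_t$ involved lie in at most $C(1+n_j/L)$ cells. Within one cell the ranks are distinct, so the terms $\ell/l_t$ add up to at most $C\ell^2$ per cell. Since $L\ge\sqrt n\,\ell^2$ for large $n$, we obtain $|Q_3|\le C(\ell^2+\sqrt{n_j})$. In particular,
$$|Q_3|\le C\sqrt{n_j}\qquad\text{whenever }n_j\ge c\ell^4.\tag{5.9}$$
This covers the level $j_0$, all levels in Theorem 2, and all levels in Theorem 3 when $2^{j_1}\asymp n/\ell^4$.

There remain the levels with $n_j<\ell^4$, for the truncated pilot. At most $C$ cells are then involved. As $e_t$ is bounded, we may replace $\ell/l_t$ in Lemma 5 by $1\wedge(\ell/l_t)\le\sqrt{\ell/l_t}$. Summing over at most $Cn_j$ distinct ranks in each cell, and using $n_j\ge c\ell$, we get
$$|Q_3|\le C\sqrt{n_j\ell}.\tag{5.10}$$

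Let $\Omega$ be the intersection of the likely events above. Inserting (5.7)–(5.10) into (5.6) proves both bounds of Lemma 2. The smoothness indices entered only through (2.2) and the tuning, whose constants are uniform in the setting of Theorem 3. □

### 5.4. Proof of Lemma 3

Let $H_j$ be the level-$j$ part of $H$, and put $s'=s-1/p+1/p'$. The quantity $\sum_k(|\beta_{jk}|\wedge\lambda)^{p'}$ is bounded by each of
$$2^j\lambda^{p'},\qquad \lambda^{p'-p}\|\beta_{j\cdot}\|_p^p,\qquad \|\beta_{j\cdot}\|_p^{p'}.$$
By (2.1), with $C$ independent of $(s,p,q)$,
$$\|H_j\|_{p'}\le C\min\big\{\lambda2^{j/2},\ \lambda^{1-p/p'}2^{-j\delta/p'},\ 2^{-js'}\big\}.\tag{5.11}$$
Summing the middle bound over $j\ge j_0$ proves (c).

If $\delta\ge0$, the first two bounds in (5.11) both equal $\lambda^{2\alpha}$ at $2^j=\lambda^{-2/(1+2s)}$. If $\delta<0$, the last two both equal $\lambda^{2\alpha}$ at $2^j=\lambda^{-1/(s+1/2-1/p)}$. Thus $\|H_j\|_{p'}\le C\lambda^{2\alpha}$ for every $j$. When $\delta\ne0$, the bound decays geometrically on both sides of the crossing point, which proves (b) in that case.

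Since $s'>1$, the levels with $2^j>1/\lambda$ contribute at most $C\lambda\le C\lambda^{2\alpha}$ in total. The set $\mathcal J$ of remaining levels has at most $C\ell$ elements. This proves (a).

Finally, let $\delta=0$, so that $p'=p(1+2s)$. Put $G=\max_{j\in\mathcal J}2^{js}H_j$, with $G=0$ if $\mathcal J$ is empty. At each point of $D$, split the following series where its two terms cross:
$$\sum_{j\in\mathcal J}H_j\le\sum_{j\in\mathbb Z}\min\{C\lambda2^{j/2},\,2^{-js}G\}\le C\lambda^{2s/(1+2s)}G^{1/(1+2s)}=C\lambda^{2\alpha}G^{p/p'} .$$
By (2.1) and Hölder's inequality,
$$\int_DG^p\le\sum_{j\in\mathcal J}2^{jsp}\|H_j\|_p^p\le C\sum_{j\in\mathcal J}b_j^p\le C\ell^{(1-p/q)_+}.$$
Taking $L_{p'}$ norms in the previous display completes the proof of (b). □
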